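# Polynomial Reconstruction from Dithered Tight-Frame Expansions in $\mathbb{R}^N$: Degree of Order $\sqrt r$ Is Necessary and Sufficient for $O(1/r^2)$ MSE

Claude

*Autonomous unpublished manuscript*

***Abstract*—Linear reconstruction from a quantized frame expansion of redundancy $r$ typically gives a mean-squared error (MSE) of order $1/r$, while consistent reconstruction can give order $1/r^2$. We determine the tradeoff between these extremes, measuring nonlinearity by polynomial degree. Consider any unit-norm tight frame in $\mathbb{R}^N$, uniform quantization with step $\Delta$ and independent subtractive dither, and a source uniform on a cube of side at least $\Delta$. Among polynomial decoders of degree at most $k$ whose coefficients do not depend on the dither, the least MSE per component is $\Delta^2\big(1/(rk^2)+1/r^2\big)$, up to absolute constants. Thus degree of order $\sqrt r$ is necessary and sufficient for the $1/r^2$ law, in every dimension. For $k=o(\sqrt r)$ we find the exact leading constant. The decoder is noniterative, and its degree is kept small by combining many independent preliminary estimates of graded accuracy. The tradeoff also holds without dither in the limit $\Delta\to0$, provided the frame vectors are linearly independent over the rationals.**

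***Index Terms*—Consistent reconstruction, dither, frames, MSE bounds, polynomial estimators, quantization, Volterra filters.**

## I. Introduction

Redundancy makes a quantized representation more accurate, but the size of the gain depends on the decoder. Suppose $x\in\mathbb{R}^N$ is expanded into $M=rN$ coefficients, each quantized with step $\Delta$. Goyal, Vetterli, and Thao [1] contrasted two ways of recovering $x$. Linear reconstruction treats the quantization errors as white noise and yields an MSE of order $\Delta^2/r$ per component. Consistent reconstruction uses the hard bounds on those errors and can yield order $\Delta^2/r^2$.

This leaves a basic question: how nonlinear does the decoder have to be? The usual hierarchy between linear and arbitrary processing is that of polynomial, or Volterra, filters. How much does a filter of degree $k$ gain? At what degree does the $1/r^2$ law appear? Must that degree grow with $N$, as the complexity of the quantization cells does?

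For unit-norm tight frames with independent subtractive dither and a uniform source, we show that the least MSE at degree $k$ is

$$
D_k\asymp N\Delta^2\left(\frac1{rk^2}+\frac1{r^2}\right). \tag{1}
$$

The implied constants are absolute. Linear reconstruction and the $1/r^2$ law are therefore the two ends of one curve, which is the same up to constants for all such frames.

Section II defines the model, reviews earlier work, and states the results. The lower bounds follow from classical ideas. The main contribution is the matching decoder of Section III. The difficulty is that repeatedly refining an estimate multiplies the degrees of the refinements. We construct a refinement under which the degrees add. Proofs are collected in the Appendix.

For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite. The *error matrix* of an estimate $\hat x$ is $E[(\hat x-x)(\hat x-x)^T]$, and its trace is the MSE. We write $F^\dagger=(F^TF)^{-1}F^T$, and $\mathbf 1$ denotes a vector of ones. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

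## II. Limits of Polynomial Reconstruction

The $1/r^2$ law was established for oversampled A/D conversion by Thao and Vetterli [2] and studied for frames in [1]. Under uniform noise, Rangan and Goyal [3] gave a lower bound and a recursive thresholding algorithm. Powell and Whitehouse [4], Jacques [5], and Yi and Neykov [6] bounded the error of consistent estimates for random frames. Chen and Yuan [7] reached the optimal rate, up to logarithms, by projected gradient descent. These methods rely on linear programs or iterated thresholding and do not determine the degree of nonlinearity required.

The closest earlier results known to us concern the polynomial Pitman estimators of Kagan and coauthors [8]–[10]. They identify a polynomial analog of Fisher information and the resulting asymptotic variance, with the degree and dimension fixed. At a fixed degree, only the constant in the $1/r$ law improves. Estimation error at a prescribed degree is also studied as a proxy for computational difficulty [11]. Here we need bounds that are uniform in the degree, dimension, and frame, up to the point at which polynomials match unrestricted decoders in order.

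### A. The Model

*1) Frames and Dither:* Let $F$ be an $M\times N$ matrix of rank $N$ with rows $\varphi_i^T$, and let $r=M/N$. The frame has *lower bound* $A$ if $F^TF\ge AI$, and it is *tight* if $F^TF=AI$. Its *leverage* is

$$
h=\max_i\varphi_i^T(F^TF)^{-1}\varphi_i .
$$

A unit-norm tight frame has $A=r$ and $h=1/r$.

Let $Q$ round to the nearest multiple of $\Delta$. The decoder receives

$$
y_i=Q(\varphi_i^Tx+d_i)-d_i . \tag{2}
$$

Except in Section II-D, the offsets $d_i$ are independent, uniform on $[0,\Delta)$, and independent of $x$. Then $y=Fx+w$, where the $w_i$ are independent, uniform on $[-\Delta/2,\Delta/2]$, and independent of $x$ [12].

*2) Decoders:* A *decoder of degree $k$* is a map $T:\mathbb{R}^M\to\mathbb{R}^N$ whose components are polynomials in $y$ of total degree at most $k$. Its coefficients may depend on $F$, $\Delta$, and the source distribution, but not on the realized dither.

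A decoder is *equivariant* if $T(w+Fx)=T(w)+x$ for all $w$ and $x$. Its error is then $T(w)$, whatever the source. We call it *regular* if also $ET(w)=0$. The classical decoder $F^\dagger y$ is regular, with error matrix $(\Delta^2/12)(F^TF)^{-1}$.

*3) The Polynomial Score:* Let $\omega$ be uniform on $[-1,1]$, and write $\|g\|_2^2=Eg(\omega)^2$. The Legendre polynomials $P_n$ are orthogonal, with $\|P_n\|_2^2=1/(2n+1)$. Also, $EP_n'(\omega)$ is $1$ for odd $n$ and $0$ for even $n$. Hence the polynomial

$$
s_k=\sum_{n\le k,\ n\text{ odd}}(2n+1)P_n
$$

satisfies

$$
Eg'(\omega)=E[g(\omega)s_k(\omega)]\qquad\text{whenever }\deg g\le k. \tag{3}
$$

Let $\kappa$ be the largest odd integer not exceeding $k$, and define

$$
I_k=\|s_k\|_2^2=\tfrac12(\kappa+1)(\kappa+2),\qquad J_k=4I_k . \tag{4}
$$

Then $J_1=12$ and $2k^2\le J_k\le12k^2$.

### B. Lower Bounds

In this subsection, $x$ is uniform on a cube of side $L\ge\Delta$. The first bound is the van Trees argument [13] with Kagan's polynomial score in place of the ordinary score.

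*Proposition 1. Lower Bound at Degree $k$:* For every frame, the error matrix of every decoder of degree $k$ is at least

$$
\frac{\Delta^2}{J_k}\left(F^TF+\frac{\Delta^2}{L^2}I\right)^{-1}.
$$

*Proof:* See Appendix A. □

The second is a dimension-free form of the lower bounds in [1] and [3].

*Proposition 2. Lower Bound for All Decoders:* For every unit-norm frame, every measurable decoder has MSE at least $N\Delta^2/(8\pi e^3r^2)$.

*Proof:* See Appendix B. □

### C. Matching Upper Bounds

Our main result is that these are the only two obstructions for unit-norm tight frames. We state the upper bound for arbitrary frames.

*Theorem 1. Polynomial Reconstruction:* For every frame with leverage $h$ and every integer $k\ge1$, there is a regular decoder of degree $k$ whose error matrix is at most

$$
C\Delta^2\left(\frac1{k^2}+h\right)(F^TF)^{-1}. \tag{5}
$$

If $k^2h\le1$, there is one whose error matrix is at most

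$$
\big(1+C(k^2h)^{1/8}\big)\,\frac{\Delta^2}{J_k}\,(F^TF)^{-1}. \tag{6}
$$

*Proof:* The decoder is constructed in Section III, and the bounds are proved in Appendix G. □

*Theorem 2. Degree–Distortion Tradeoff:* Let $F$ be a unit-norm tight frame, let $x$ be uniform on a cube of side at least $\Delta$, and use independent subtractive dither. Let $D_k$ be the least MSE of a decoder of degree $k$. Then for all $k\ge1$,

$$
c\left(\frac1{rk^2}+\frac1{r^2}\right)\le\frac{D_k}{N\Delta^2}\le C\left(\frac1{rk^2}+\frac1{r^2}\right). \tag{7}
$$

For $k\le\sqrt r$, moreover,

$$
\frac r{r+1}\le\frac{J_k\,r\,D_k}{N\Delta^2}\le1+C\left(\frac{k^2}r\right)^{1/8}. \tag{8}
$$

*Proof:* Put $F^TF=rI$ and $h=1/r$ in Proposition 1 and Theorem 1, take traces, and use Proposition 2. □

In particular, an MSE of at most $\beta N\Delta^2/r^2$ requires $k\ge\sqrt{r/(24\beta)}$. Conversely, degree $\lceil\sqrt r\,\rceil$ comes within an absolute factor of the best decoder of any kind.

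Below this threshold, (8) gives the exact asymptotic gain over linear reconstruction, namely $J_k/12$. A quadratic decoder gains nothing in the limit. Degrees $3$, $5$, and $7$ gain $5.2$, $8.5$, and $10.8$ dB. Each further doubling of the degree gains about $6$ dB, as long as $k$ is small compared with $\sqrt r$.

### D. Quantization Without Dither

Now let the offsets in (2) be deterministic. Zero offsets give the quantizer of [1]. The coefficients of the decoder may depend on the offsets, as well as on $F$, $\Delta$, and the source distribution.

*Theorem 3. Fine Quantization:* Suppose that $F^Tn\ne0$ for every nonzero $n\in\mathbb{Z}^M$, and that $x$ has a density with $E\|x\|^{2k}<\infty$. Fix $F$ and $k$. As $\Delta\to0$, the least MSE at degree $k$, divided by $\Delta^2$, converges to a limit $V_k$. This limit is the least MSE of an equivariant decoder of degree $k$ in the dithered model with $\Delta=1$.

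If in addition $F$ is unit-norm with lower bound $r/2$, then

$$
V_k\asymp N\left(\frac1{rk^2}+\frac1{r^2}\right)
$$

with absolute constants.

*Proof:* See Appendix H. □

For fixed $N\ge2$, frames drawn independently and uniformly from the sphere satisfy the arithmetic condition almost surely. By [1, Theorem 1], they have lower bound $r/2$ with probability tending to one as $r\to\infty$.

Some condition of this kind is needed. Take $r$ copies of an orthonormal basis, with offsets $0,\Delta/r,\ldots,(r-1)\Delta/r$. Averaging the copies gives a uniform quantizer of step $\Delta/r$, so a linear decoder already has $O(1/r^2)$ MSE.

## III. A Reconstruction Algorithm

Throughout this section we scale so that $\Delta=2$. The errors $w_i$ are then uniform on $[-1,1]$.

### A. Refining One Coefficient

*1) Direct Iteration:* This paragraph is motivation and is not used in the proofs. Let $f=s_m/I_m$, so that

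$$
Ef(\omega)=0,\qquad Ef'(\omega)=1,\qquad\|f\|_2^2=1/I_m. \tag{9}
$$

Given $y=z+w$ and an independent estimate $\hat z$ of $z$, the quantity $\hat z+f(y-\hat z)$ is approximately $z+f(w)$. Its noise variance is of order $1/m^2$. However, $f$ varies on the scale $1/m^2$ near $\pm1$, so $\hat z$ must already be that accurate. Starting from linear reconstruction, successive refinements can use degrees of about $r^{1/4},r^{3/8},r^{7/16},\ldots$. These degrees multiply, and two refinements already exceed degree $\sqrt r$.

*2) Estimates of Graded Accuracy:* The remedy is to use different preliminary estimates at different orders of the Taylor expansion of $f$. High orders tolerate poor estimates because of the factorial in the following Markov-type inequality.

*Lemma 1. Derivative Bound:* If $\deg g\le m$, then for all $j\ge0$,

$$
\|g^{(j)}\|_2\le\frac{(m+1)^{2j}}{j!}\|g\|_2 .
$$

*Proof:* See Appendix C. □

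Let $\bar l=\lceil\log_2m\rceil$. Introduce variables $u=(u_\nu)$, arranged in *levels* $l=0,\ldots,\bar l$, with $2^l$ variables on level $l$. Write $u_0$ for the single variable on level $0$.

Given $\tau>0$, assign the weight $\sigma_l=4^l\tau$ to every variable on level $l$. For a polynomial $p$, let $|p|_\tau$ be the number obtained by replacing each coefficient by its absolute value and each variable by its weight. This is a submultiplicative norm. A polynomial is *multi-affine* if it has degree at most one in each variable.

*Lemma 2. Graded Expansion:* There are multi-affine polynomials $p_0,\ldots,p_m$, with $p_j$ homogeneous of degree $j$, such that $p_0=1$, $p_1=-u_0$, and, for $1\le j\le m$ and every $\tau>0$,

$$
\sum_\nu\frac{\partial p_j}{\partial u_\nu}=-p_{j-1},\qquad |p_j|_\tau\le(82\tau)^j\,j!\,. \tag{10}
$$

All of them can be evaluated at a given point in $O(m^2)$ arithmetic operations.

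*Proof:* See Appendix D. The construction combines the iterated integrals of Abel–Goncharov interpolation [14] with polarization, also known as blossoming [15]. □

Define

$$
\Psi(v,u)=u_0+\sum_{j=0}^mp_j(u)f^{(j)}(v). \tag{11}
$$

By (10), the sum telescopes under $\partial_v+\sum_\nu\partial_{u_\nu}$, and this operator maps $\Psi$ to $1$. Therefore

$$
\Psi(v+z,u+z\mathbf 1)=\Psi(v,u)+z. \tag{12}
$$

The polynomial $\Psi$ has total degree at most $m$ and is multi-affine in $u$. If polynomials of degrees at most $k_\nu\ge1$ are substituted for the $u_\nu$, the result has degree at most

$$
m+\sum_\nu(k_\nu-1). \tag{13}
$$

The degrees now add.

### B. Splitting the Frame

Independent preliminary estimates come from disjoint subframes. The theorem of Marcus, Spielman, and Srivastava [16] supplies these without any dependence on $N$.

*Lemma 3. Subframes:* Suppose a frame has lower bound $A$ and vectors of norm at most one.

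i) If $\sum_\nu\theta_\nu\le1$ and $\theta_\nu A\ge400$ for all $\nu$, it contains disjoint subframes with lower bounds $\theta_\nu A/8$.

ii) If $\theta=2^{-t}$ for an integer $t\ge1$ and $\theta A\ge196$, it splits into two subframes with lower bounds $\theta A/4$ and $(1-\theta)A-34\sqrt A$.

*Proof:* See Appendix E. □

### C. The Recursion

*1) Algorithm:* One stage of the decoder is given in Table I. It uses a main subframe $R$ and one auxiliary subframe for each variable $u_\nu$, all disjoint. The rows of $F$ indexed by $R$ form the matrix $F_R$.

**TABLE I. One Stage of Polynomial Reconstruction**

| Step | Operation |
|---|---|
| 1 | From each auxiliary subframe, compute a regular estimate $\hat x_\nu$, either linearly or by a recursive call. |
| 2 | For each $i\in R$, compute $\tilde y_i=\Psi\big(y_i,(\varphi_i^T\hat x_\nu)_\nu\big)$. |
| 3 | Return $\hat x=F_R^\dagger\tilde y$. |

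*Proposition 3. Error of One Stage:* Suppose $\|\varphi_i\|\le1$ and $A_RI\le F_R^TF_R\le AI$, with $A_R>0$. Suppose each auxiliary estimate on level $l$ has error matrix at most $16^l\tau^2I$, and

$$
\rho:=82\tau(m+1)^2\le\tfrac12 .
$$

Then the decoder of Table I is regular, and its error matrix is at most

$$
\frac1{A_R}\left[\frac1{(1-\rho)^2I_m}+C_0A\tau^4(m+1)^4\right]I,\qquad C_0=36\cdot82^4. \tag{14}
$$

*Proof:* See Appendix F. □

*2) Allocation:* Each auxiliary estimate on level $l$ receives a share of the frame proportional to $(4/9)^l$ and a degree proportional to $(3/8)^l$. There are $2^l$ such estimates, so both budgets are summable. If (1) holds for these smaller problems, their standard deviations grow like $(3/2)^l(8/3)^l=4^l$. This is the growth that Proposition 3 permits, and Theorem 1 follows by induction on the degree.

*3) Complexity:* Each coefficient belongs to the main subframe of at most one stage, and a stage uses fewer than $4m$ auxiliary estimates. Once the subframes and their pseudoinverses are stored, decoding takes $O\big(M(kN+k^2)\big)$ arithmetic operations. The monomials are never expanded. Lemma 3 is an existence statement, and we do not claim an efficient method of finding the subframes.

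## IV. Conclusions

For dithered unit-norm tight frames, polynomial degree interpolates between the $1/r$ and $1/r^2$ laws. The MSE falls as $1/k^2$ until $k$ is of order $\sqrt r$, after which no decoder can improve it by more than an absolute factor. Up to constants, neither the dimension nor the choice of frame affects this threshold. For $k=o(\sqrt r)$, even the leading constant is the same for all such frames.

The absolute constants in our construction are large, so the results do not establish a practical advantage at moderate redundancy. We have not determined the exact MSE when $k/\sqrt r$ tends to a positive limit. Nor have we treated a fixed step size with decoder coefficients tuned to the realized thresholds. The example in Section II-D shows that the answer there can depend strongly on the frame and its offsets.

## Appendix: Proofs

### A. Proposition 1

Translate the cube to the origin. The error $e=T(Fx+w)-x$ is a polynomial of degree at most $k$ in the independent uniform variables $(x,w)$. Applying $s_k$ componentwise, put

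$$
\zeta=\frac2\Delta F^Ts_k(2w/\Delta)-\frac2Ls_k(2x/L).
$$

Let $T'$ be the Jacobian of $T$. Using (3) in one variable at a time gives

$$
E[e\zeta^T]=E[\partial_we]\,F-E[\partial_xe]=E[T']F-\big(E[T']F-I\big)=I.
$$

Since $Es_k(\omega)=0$, independence gives

$$
G:=E[\zeta\zeta^T]=J_k\big(F^TF/\Delta^2+I/L^2\big).
$$

Expanding $E[(e-G^{-1}\zeta)(e-G^{-1}\zeta)^T]\ge0$ yields $E[ee^T]\ge G^{-1}$. □

### B. Proposition 2

Scale so that $\Delta=1$. Divide the cube into congruent subcubes of side $b=L/\lceil Lr\rceil$, so that $1/(2r)\le b\le1/r$. It suffices to prove the bound conditionally on each subcube, which we translate to the origin. Then $z_i=\varphi_i^Tx$ has mean zero and variance $\sigma^2=b^2/12$.

Let $\mathsf h$ denote differential entropy. For fixed $z$, direct integration gives $E(|z+w_i|-\frac12)_+\le z^2/2$. Bounding entropy by cross-entropy with the density $(1+2\sigma)^{-1}\exp\big(-(|t|-\frac12)_+/\sigma\big)$, we obtain

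$$
\mathsf h(y_i)\le\ln(1+2\sigma)+\sigma/2\le b .
$$

Since $\mathsf h(w)=0$, the mutual information between $x$ and $y$ is at most $Mb\le N$. The Gaussian maximum-entropy bound now gives

$$
N\ln b-N\le\mathsf h(x\mid y)\le\frac N2\ln\left(2\pi e\,\frac{\mathrm{MSE}}N\right).
$$

Hence $\mathrm{MSE}/N\ge b^2/(2\pi e^3)\ge1/(8\pi e^3r^2)$. □

### C. Lemma 1

The case $j=0$ is trivial. Let $j\ge1$ and $\lambda=n(n+1)$. The endpoint values of the Legendre polynomials satisfy, for $a\le n$,

$$
|P_n^{(a)}(\pm1)|=\frac1{2^aa!}\prod_{i=0}^{a-1}\big(\lambda-i(i+1)\big)\le\frac{\lambda^a}{2^aa!},
$$

and they vanish for $a>n$. Integrate $\int_{-1}^1(P_n^{(j)})^2$ by parts $j$ times. The remaining integral, that of $P_nP_n^{(2j)}$, is zero by orthogonality. The boundary terms give

$$
\int_{-1}^1(P_n^{(j)})^2\le2\left(\frac\lambda2\right)^{2j-1}\sum_{a=0}^{j-1}\frac1{(j-1-a)!\,(j+a)!}=\frac{\lambda^{2j-1}}{(2j-1)!}.
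$$

Expand $g$ in the orthonormal basis $\sqrt{2n+1}\,P_n$, $n\le m$. By the Cauchy–Schwarz inequality,

$$
\|g^{(j)}\|_2^2\le\|g\|_2^2\sum_{n=0}^m(2n+1)\|P_n^{(j)}\|_2^2\le\frac{(m+1)^{4j}}{2(2j-1)!}\|g\|_2^2 .
$$

Finally, $2(2j-1)!\ge(j!)^2$ because $\binom{2j}j\ge j$. □

### D. Lemma 2

*One variable per level.* Let $t=(t_0,\ldots,t_{\bar l})$, where $t_l$ has weight $\sigma_l$. Put $\mathcal D=\sum_l\partial/\partial t_l$ and $l(j)=\lceil\log_2j\rceil$. Define $q_0=1$ and, for $1\le j\le2^{\bar l}$,

$$
q_j(t)=-\int_0^{t_{l(j)}}q_{j-1}(t-s\mathbf 1)\,ds .
$$

Then $q_j$ is homogeneous of degree $j$, involves only $t_0,\ldots,t_{l(j)}$, and vanishes when $t_{l(j)}=0$. Differentiation gives

$$
\mathcal Dq_j(t)=-q_{j-1}(t-t_{l(j)}\mathbf 1)+\int_0^{t_{l(j)}}\frac d{ds}\,q_{j-1}(t-s\mathbf 1)\,ds=-q_{j-1}(t).
$$

By Taylor's formula,

$$
q_j(t+s\mathbf 1)=\sum_{i=0}^j\frac{(-s)^{j-i}}{(j-i)!}\,q_i(t). \tag{15}
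$$

The degree of $q_j$ in $t_l$ is at most $2^l$. For $j\le2^l$ this follows from the total degree. For $j>2^l$ we have $l(j)>l$, so the operation that produces $q_j$ from $q_{j-1}$ does not raise the degree in $t_l$.

*The norm bound.* Put $q_j^{[l]}(t)=q_j(t-t_l\mathbf 1)$. Let $U_0=0$ and $U_l=U_{l-1}+\sigma_{l-1}+\sigma_l$. We claim that

$$
|q_j^{[l]}|_\tau\le U_l^j/j!\qquad(0\le j\le2^l). \tag{16}
$$

For $l=0$ this holds because $q_0^{[0]}=1$ and $q_1^{[0]}=0$. Let $l\ge1$. If $2^{l-1}<j\le2^l$, then $q_j^{[l]}=0$. If $j\le2^{l-1}$, apply (15) at the point $t-t_{l-1}\mathbf 1$ with $s=t_{l-1}-t_l$. The induction hypothesis and the binomial theorem give (16).

Now take $l=l(j)$, and apply (15) at $t-t_l\mathbf 1$ with $s=t_l$. This gives $|q_j|_\tau\le(U_l+\sigma_l)^j/j!$. Since $2^l<2j$,

$$
U_l+\sigma_l\le2\sum_{i\le l}\sigma_i\le\tfrac83\,4^l\tau\le11j^2\tau .
$$

Using $j^j\le e^jj!$ and $11e^2<82$, we obtain $|q_j|_\tau\le(82\tau)^jj!$.

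*Polarization.* For $0\le a\le2^l$, let $E_{l,a}$ be the average of all products of $a$ distinct variables $u_\nu$ on level $l$. Obtain $p_j$ from $q_j$ by replacing $t_l^a$ with $E_{l,a}$ in each monomial. The degree bound above makes this possible.

The result is multi-affine and homogeneous, and $p_1=-u_0$. Moreover,

$$
\sum_\nu\partial_{u_\nu}E_{l,a}=aE_{l,a-1},\qquad|E_{l,a}|_\tau=\sigma_l^a .
$$

Both assertions of (10) therefore pass from $q_j$ to $p_j$.

*Evaluation.* Let $l\ge1$ and $n=2^{l-1}<j\le2^l$. Expand $q_j$ in the polynomials $q_a^{[l]}$ by (15). Only the terms with $a\le n$ survive. Expand these again in the $q_i$, which do not involve $t_l$, and polarize. The result is

$$
p_j=\sum_{i=0}^nc_{ji}\,E_{l,j-i}\,p_i,\qquad c_{ji}=\sum_{a=i}^n\frac{(-1)^{j-a}}{(j-a)!\,(a-i)!}.
$$

The constants $c_{ji}$ are precomputed. This recurrence and the elementary symmetric polynomials together cost $O(m^2)$ operations. □

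### E. Lemma 3

We use the two-part case of [16, Corollary 1.5]: if $\sum_iv_iv_i^T=I$ and $\|v_i\|^2\le\eta$ for all $i$, the indices can be split into two parts, each satisfying $\sum v_iv_i^T\le(2^{-1/2}+\sqrt\eta)^2I$.

Consider a frame with vectors of norm at most one and lower bound $\alpha^2$, where $\alpha\ge4$. Apply this result to $v_i=(F^TF)^{-1/2}\varphi_i$ with $\eta=\alpha^{-2}$. Each part is the complement of the other, so each has lower bound

$$
\alpha^2\left(\frac12-\frac{\sqrt2}\alpha-\frac1{\alpha^2}\right)\ge\left(\frac\alpha{\sqrt2}-2\right)^2 .
$$

Put $\alpha_t=\sqrt{A2^{-t}}-7$, and note that $\alpha_t/\sqrt2-2\ge\alpha_{t+1}$. Repeated splitting thus produces a binary tree of subframes. As long as $A2^{-t}\ge196$, every node at depth $t$ has lower bound $\alpha_t^2\ge A2^{-t}/4$.

For i), choose integers $t_\nu$ with $\theta_\nu/2<2^{-t_\nu}\le\theta_\nu$. By Kraft's inequality there are disjoint nodes at these depths, and they have the stated bounds.

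For ii), take one node at depth $t$. Its complement is a disjoint union of one node at each depth $1,\ldots,t$. The complement therefore has lower bound

$$
\sum_{s=1}^t\alpha_s^2\ge(1-\theta)A-14\sqrt A\sum_{s\ge1}2^{-s/2}\ge(1-\theta)A-34\sqrt A .
$$

□

### F. Proposition 3

Let $e_\nu=\hat x_\nu-x$. These errors have mean zero and are functions of disjoint sets of noise variables. They are therefore independent of one another and of $(w_i)_{i\in R}$. Denote their covariance matrices by $\Sigma_\nu$, and let $\sigma_\nu$ be the weight of $u_\nu$. Then $\Sigma_\nu\le\sigma_\nu^2I$.

Put $u^i=(\varphi_i^Te_\nu)_\nu$. By (12),

$$
\tilde y_i=\varphi_i^Tx+\Psi(w_i,u^i),
$$

which proves equivariance. By (9) and $p_1=-u_0$, we may write $\Psi(w_i,u^i)=\xi_i+b(u^i)$, where

$$
\xi_i=\sum_{j=0}^mp_j(u^i)\big(f^{(j)}(w_i)-Ef^{(j)}(\omega)\big),\qquad b(u)=\sum_{j=2}^mp_j(u)\,Ef^{(j)}(\omega).
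$$

Set $\Lambda=(m+1)^2$.

*The first term.* Given the $e_\nu$, the $\xi_i$ are independent and have mean zero. Thus they are uncorrelated with one another and with every $b(u^{i'})$. Since $p_j$ is multi-affine and the $e_\nu$ are independent, the $L^2$ norm of $p_j(u^i)$ is at most $|p_j|_\tau$. Lemmas 1 and 2 give

$$
(E\xi_i^2)^{1/2}\le\sum_{j\ge0}(82\tau)^jj!\,\frac{\Lambda^j}{j!}\,\|f\|_2=\frac1{(1-\rho)\sqrt{I_m}}. \tag{17}
$$

*The second term.* We have $\|f\|_2\|s_m\|_2=1$. By (3) and Lemma 1,

$$
|Ef^{(j)}(\omega)|\le\|f^{(j-1)}\|_2\,\|s_m\|_2\le\frac{\Lambda^{j-1}}{(j-1)!}.
$$

Consequently,

$$
|b|_\tau\le\Lambda^{-1}\sum_{j\ge2}j\rho^j\le6\rho^2/\Lambda .
$$

Write $b(u)=\sum_{S\ne\emptyset}a_S\prod_{\nu\in S}u_\nu$. Independence gives $Eb(u^i)=0$, so the decoder is regular. It also gives

$$
E[b(u^i)b(u^{i'})]=\sum_Sa_S^2\prod_{\nu\in S}\varphi_i^T\Sigma_\nu\varphi_{i'} .
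$$

Each matrix $F_R\Sigma_\nu F_R^T$ is positive semidefinite, has diagonal entries at most $\sigma_\nu^2$, and has operator norm at most $A\sigma_\nu^2$.

For positive semidefinite $X$ and $Y$, the Schur product theorem gives $X\circ Y\le\|X\|\,(I\circ Y)$, where $\circ$ is the entrywise product. For each $S$, use the norm bound for one factor and the diagonal bound for the others. The covariance matrix of $(b(u^i))_{i\in R}$ is then at most

$$
A\sum_Sa_S^2\prod_{\nu\in S}\sigma_\nu^2\;I\le A|b|_\tau^2\,I\le C_0A\tau^4\Lambda^2I . \tag{18}
$$

Since $\|F_R^\dagger\|^2\le1/A_R$, the bounds (17) and (18) imply (14). □

### G. Theorem 1

We work with $\Delta=2$. Error matrices for a general step are obtained by multiplying by $\Delta^2/4$.

*Reduction to tight frames.* Suppose $h\le1/A$, and set

$$
\psi_i=\sqrt A\,(F^TF)^{-1/2}\varphi_i,\qquad x'=A^{-1/2}(F^TF)^{1/2}x .
$$

Then $\psi_i^Tx'=\varphi_i^Tx$, $\|\psi_i\|\le1$, and $\sum_i\psi_i\psi_i^T=AI$. An error matrix at most $(\beta/A)I$ for $x'$ gives one at most $\beta(F^TF)^{-1}$ for $x$. The reduction applies with $A=1/h$. It also applies to any frame with lower bound $A$ and vectors of norm at most one.

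Let $K=600$, and let $\varepsilon>0$ be a small absolute constant fixed below. We first prove the following statement for every $k\ge1$.

**H($k$):** *If a frame has lower bound $A$ and vectors of norm at most one, and either $k=1$ or $k\le\varepsilon\sqrt A$, then it has a regular decoder of degree $k$ with error matrix at most $K(Ak^2)^{-1}I$.*

*Supplying the auxiliary estimates.* Suppose a subframe with lower bound $a$ is reserved for the auxiliary estimates. Let the integer $m\ge1$ and the real number $\gamma>0$ satisfy

$$
m\le\sqrt a/120,\qquad\gamma\le\varepsilon\sqrt a/17, \tag{19}
$$

and assume H($k'$) for all $k'\le\lceil\gamma\rceil$.

Give each variable on level $l$ the share $\theta_l=\frac19(4/9)^l$. Then $\sum_l2^l\theta_l\le1$. Since $(9/4)^{\bar l}\le4^{\bar l}<4m^2$, we also have $\theta_la\ge a/(36m^2)\ge400$. Lemma 3 i) supplies disjoint subframes with lower bounds

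$$
a_l=\frac a{72}\left(\frac49\right)^l .
$$

Use degree $k_l=\lceil\gamma(3/8)^l\rceil$ on level $l$. If $k_l>1$, then (19) gives $k_l\le2\gamma(3/8)^l\le\varepsilon\sqrt{a_l}$. Thus H($k_l$) applies on every level. The resulting error matrices are at most $K(a_lk_l^2)^{-1}I\le16^l\tau^2I$, where

$$
\tau=\frac1\gamma\sqrt{\frac{72K}a}. \tag{20}
$$

By (13), the decoder of Table I has degree at most

$$
m+\sum_l2^l(k_l-1)<m+4\gamma . \tag{21}
$$

*The induction.* Linear reconstruction proves H(1). Let $2\le k\le\varepsilon\sqrt A$, and assume H for all smaller degrees. By the reduction, we may assume $F^TF=AI$.

Require $\varepsilon\le1/480$. Lemma 3 i), with two shares of $1/2$, gives a main subframe and a reserved subframe with $A_R=a=A/16$. Take

$$
m=\lceil k/2\rceil,\qquad\gamma=k/68 .
$$

Then (19) holds, $\lceil\gamma\rceil<k$, and $m+4\gamma\le k$. Also $m+1\le k$ and $I_m\ge k^2/8$.

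Since $K$ is fixed, (20) gives $\tau\le C/(k\sqrt A)$, with $C$ independent of $\varepsilon$. Hence

$$
\rho\le C\varepsilon,\qquad C_0A\tau^4(m+1)^4\le\frac CA\le\frac{C\varepsilon^2}{k^2}.
$$

Fix $\varepsilon$ so small that these quantities are at most $1/2$ and $1/k^2$, respectively. Proposition 3 then bounds the error matrix by

$$
\frac{16}A\left(\frac{32}{k^2}+\frac1{k^2}\right)I\le\frac K{Ak^2}I .
$$

This proves H($k$).

*Proof of (5).* Use the reduction with $A=1/h$, and apply H($k'$) with

$$
k'=\max\big\{1,\min\{k,\lfloor\varepsilon\sqrt A\rfloor\}\big\}.
$$

Then $k'\le k$ and $1/k'^2\le1/k^2+4h/\varepsilon^2$, which gives (5).

*Proof of (6).* Again use the reduction with $A=1/h$, and put $\delta=k/\sqrt A\le1$. If $\delta$ exceeds a fixed positive constant, (6) follows from (5) by enlarging $C$. We may therefore take $\delta$ as small as needed. Note that $A^{-1/2}\le\delta$.

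Choose a power $\theta$ of $1/2$ with $\delta^{1/4}/2<\theta\le\delta^{1/4}$. Lemma 3 ii) gives a reserved subframe and a main subframe with

$$
a=\theta A/4,\qquad A_R=(1-\theta-34\delta)A .
$$

Take $\gamma=\theta k/4$ and $m=k-\lfloor\theta k\rfloor$. Conditions (19) hold for small $\delta$. The sum in (21) is an integer smaller than $\theta k$, so the total degree is at most $k$.

If $\theta k<1$, then $m=k$. Otherwise $1/k\le\theta$, and (4) gives

$$
\frac{I_m}{I_k}\ge\frac{m(m+1)}{(k+1)(k+2)}\ge\left(\frac{1-\theta}{1+\theta}\right)^2\ge1-4\theta .
$$

By (20), $\tau\le C\theta^{-3/2}/(k\sqrt A)$. Since $m+1\le2k$, it follows that

$$
\rho\le C\theta^{-3/2}\delta\le C\delta^{5/8},\qquad C_0A\tau^4(m+1)^4\le\frac{C\theta^{-6}\delta^2}{k^2}\le\frac{C\delta^{1/2}}{I_k}.
$$

Proposition 3 now bounds the error matrix by $(1+C\delta^{1/4})(AI_k)^{-1}I$. Undoing the reduction and the scaling gives (6). □

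### H. Theorem 3

Let $W=(y-Fx)/\Delta\in[-\frac12,\frac12]^M$. The first step is the usual justification of the white-noise model at high resolution; see [17].

For nonzero $n\in\mathbb{Z}^M$ and bounded continuous $g$, the Riemann–Lebesgue lemma gives

$$
\big|E[g(x)e^{2\pi i\,n^TW}]\big|=\big|E[g(x)e^{-2\pi i(F^Tn)^Tx/\Delta}]\big|\longrightarrow0 .
$$

Thus $(x,W)$ converges in distribution to $(x,W_*)$, where $W_*$ is uniform on the cube and independent of $x$. This holds first modulo $\mathbb{Z}^M$, and then on the cube because its boundary has measure zero. Since $W$ is bounded and the law of $x$ is fixed, all mixed moments of order at most $2k$ converge.

Let $Z$ be an $(M-N)\times M$ matrix whose kernel is the range of $F$. The pair

$$
\bar x=F^\dagger y=x+\Delta F^\dagger W,\qquad Zy/\Delta=ZW
$$

is an invertible linear function of $y$. The decoders of degree $k$ are therefore exactly the maps $\bar x-\Delta\,p(\bar x,ZW)$, with $p$ a polynomial map of degree at most $k$. The least MSE, divided by $\Delta^2$, is

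$$
\min_pE\|F^\dagger W-p(\bar x,ZW)\|^2 .
$$

This is a finite-dimensional least-squares problem whose data converge as $\Delta\to0$. The limiting Gram matrix is nonsingular because $(x,ZW_*)$ has a density. Hence the minimum converges to

$$
V_k=\min_pE\|F^\dagger W_*-p(x,ZW_*)\|^2 .
$$

By independence and Jensen's inequality, averaging $p$ over $x$ does not increase this error. We may therefore restrict $p$ to depend on its second argument alone. The maps $F^\dagger y-p(Zy)$ are exactly the equivariant decoders of degree $k$, which proves the first assertion.

Now suppose $F$ is unit-norm with lower bound $r/2$. Then $h\le2/r$ and $N/r\le\operatorname{tr}(F^TF)^{-1}\le2N/r$. Theorem 1 gives the upper bound on $V_k$. An equivariant decoder has the same dithered MSE for every source, so Propositions 1 and 2 apply with arbitrarily large $L$. They give the lower bound. □
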